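# Many group instruments and unbounded heteroskedasticity: the boundary for consistent estimation moves from $\sqrt K$ to $K/\log^2K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ instruments and uniformly bounded error variances, consistent estimation requires the concentration parameter to outgrow $\sqrt K$. This paper studies $N$ independent observations for which only the *average* second moments of the regressor and the structural error are bounded, so that some observations may be outliers. Instrument strength $\mu^2$ is measured by $N$ times the squared mean absolute first stage.

Let the instruments be dummies for $K$ groups of arbitrary sizes at least two, with no controls. The minimax error over all estimators, when below one, is then of order $\mu^{-1}\exp\{\Theta(\sqrt K/\mu)\}$. The boundary for uniform consistency is $\mu^2\asymp K/\log^2K$. If the average $p$-th powers of the root second moments are bounded, $2<p\le4$, and the mean group size is bounded, the error is of order $\mu^{-1}(1+K/\mu^2)^{1/(p-2)}$ and the boundary is $K^{2/p}$.

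A damped jackknife estimator, DJIVE, attains these bounds. For general instruments with leverage bounded away from one and a fixed number of controls, it has error $O_P(1/\mu)$ whenever $K=o(\mu^2)$.

***Keywords:*** Instrumental variables, many instruments, heteroskedasticity, outliers, jackknife, minimax rate, Lewis weights

## 1 Introduction

The theory of many instruments has a well-known dividing line. Two-stage least squares (TSLS) needs a concentration parameter that grows faster than $K$ (Chao and Swanson, 2005). Jackknife IV estimators (JIVEs) need it only to grow faster than $\sqrt K$, even under heteroskedasticity (Chao et al., 2012; Hausman et al., 2012). No estimator can do with less (Mikusheva and Sun, 2022, 2024).

These results bound the variance of every observation by one constant. Wang (2023) draws attention to *outliers*, observations at which high leverage meets a large error variance. In his simulations one error is multiplied by $N^{1/3}$, and estimators with the same approximate bias behave very differently. His theorems do not cover such errors. It is therefore natural to ask what any estimator can achieve when variances are bounded only on average.

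This paper answers that question for group instruments, such as judge dummies, without controls. Table 1 gives the answer. Here $\mu^2$ is an absolute-value version of the concentration parameter, defined in Section 3.

| Bounded on average | Group sizes (all at least 2) | Minimax error, when below one | Boundary for $\mu^2$ |
|---|---|---|---|
| (second moment)$^2$ | bounded mean | $\mu^{-1}(1+K/\mu^2)^{1/2}$ | $\sqrt K$ |
| (second moment)$^{p/2}$, $2<p<4$ | bounded mean | $\mu^{-1}(1+K/\mu^2)^{1/(p-2)}$ | $K^{2/p}$ |
| second moment | arbitrary | $\mu^{-1}\exp\{\Theta(\sqrt K/\mu)\}$ | $K/\log^2K$ |

*Table 1: Orders of magnitude from Theorem 5.3. The first row equals the classical rate. In the last row, the upper and lower bounds have different constants in the exponent.*

The last row has two consequences. First, no estimator improves on the TSLS requirement by more than a factor of order $\log^2K$. Second, many instruments cost only a constant factor when $K=O(\mu^2)$. With equal group sizes and $\mu^2\le N/2$, no estimator in Wang's classes has this second property (Theorem 3.1). The estimator proposed here, DJIVE, has it.

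The lower bound uses skewed errors. A small set of groups can cancel the evidence of a first stage at ordinary values of the regressor, leaving evidence only at values twice as large. A still smaller set cancels that evidence in turn. Repeating this $J$ times uses an average variance of order $J^2\mu^2/K$. After about $\log K$ steps, the evidence sits at values too rare to appear in the sample. DJIVE responds by downweighting large fitted values gradually, over about $\sqrt K/\mu$ doublings.

Earlier robust IV work treats different models. Sølvsten (2020) allows many instruments with identically distributed errors. Rohatgi and Syrgkanis (2022) and Klooster and Zhelonkin (2024) study contaminated samples. Here every observation obeys the model.

Several ingredients are borrowed.

- Bounded instruments go back to Wald (1940) and Krasker and Welsch (1985).
- The treatment of controls is close to that of Kolesár (2013).
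- The observation weights regularize those of Lewis (1978) and are computed as in Cohen and Peng (2015).
- The lower bound uses Le Cam's two-mixture method (Tsybakov, 2009). Its passage through geometric scales resembles the staircase laminates of Conti, Faraco and Maggi (2005). That noisy cells can hide a weak signal is familiar from closeness testing (Chan et al., 2014).

Section 2 gives the model. Section 3 defines the minimax error and evaluates existing estimators. Section 4 constructs DJIVE, Section 5 states the main theorems, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Model setup and existing estimators

### 2.1 Overidentified linear model with unbounded heteroskedasticity

There is one endogenous regressor:

$$y_i=X_i\beta+W_i\gamma+\epsilon_i,\qquad X_i=\Pi_i+\eta_i,\qquad \Pi=Z\pi .$$

The $N\times K$ matrix $Z$ is nonrandom and has full column rank. Its columns include the $L\ge0$ controls $W$. Write $P_Z=Z(Z'Z)^{-1}Z'$ and let $D=\operatorname{diag}(D_i)$ be its diagonal. Fix $p\in[2,4]$.

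**Assumption 1.** The pairs $(\epsilon_i,\eta_i)$ are independent across $i$, have mean zero, and satisfy

$$\frac1N\sum_i(EX_i^2)^{p/2}\le1,\qquad \frac1N\sum_i(E\epsilon_i^2)^{p/2}\le1 .$$

The bounds fix the units of measurement, and DJIVE takes the bound for $X$ as known. One error may have standard deviation $N^{1/p}$, so Wang's simulated outlier corresponds to $p=3$.

I also use the usual leverage condition, under the name that Wang gives it.

**Assumption BA.** There is a constant $m\in(0,1]$ with $\max_iD_i\le1-m$.

A *group design* has $L=0$, and $Z$ consists of the dummies of a partition of the sample into $K$ groups. If no group is a singleton, BA holds with $m=1/2$.

The notation $a\lesssim b$ means $a\le cb$ for a constant depending at most on $m$. In the lower bounds the constant is universal.

### 2.2 Existing estimators

The estimators in Table 2 have the form $\hat\beta_C=(X'C'X)^{-1}X'C'y$ with a nonrandom matrix $C$. So do all members of Wang's $k$-, $\lambda$- and $\omega$-classes with nonrandom parameters.

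| Estimator | $C$ |
|---|---|
| OLS | $I$ |
| TSLS | $P_Z$ |
| JIVE1 (Angrist, Imbens and Krueger, 1999) | $(I-D)^{-1}(P_Z-D)$ |
| JIVE2 (same paper) | $P_Z-D$ |
| UOJIVE1 (Wang, 2023) | $(I-D+\omega I)^{-1}(P_Z-D+\omega I)$ |
| UOJIVE2 (Wang, 2023) | $P_Z-D+\omega I$ |

*Table 2: Existing estimators without controls, where $\omega=2/N$.*

## 3 Minimax error

### 3.1 Definition of strength and minimax error

**Definition 1.** The strength of a first stage is

$$\mu(\Pi)=N^{-1/2}\min_{d\in\mathbb R^L}\sum_i|\Pi_i-W_id| .$$

The class $\mathcal P_p(\mu)$ contains all models with the given $Z$ that satisfy Assumption 1 and $\mu(\Pi)\ge\mu$.

**Definition 2.** The minimax error $\mathcal R_p(\mu)$ is the infimum of the numbers $\delta>0$ for which some estimator satisfies $P(|\hat\beta-\beta|\ge\delta)\le1/3$ throughout $\mathcal P_p(\mu)$.

Without controls, $\mu(\Pi)^2\le\Pi'\Pi$, with equality if all $|\Pi_i|$ are equal. The lower bounds below therefore also hold over the larger class defined by the usual concentration parameter, $\Pi'\Pi\ge\mu^2$. The next lemma shows why absolute values are appropriate.

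**Lemma 3.1.** *Let $p=2$, $\Pi'\Pi\le N$ and $\mu(\Pi)>0$. Even if $\Pi$ is known, the minimax error is at least $0.1/\mu(\Pi)$.*

### 3.2 Error of existing estimators

**Theorem 3.1.** *Take a group design with equal group sizes, and let $\mu^2\le N/2$. For every nonrandom $C$, there is a model in $\mathcal P_p(\mu)$ with a single nonzero error in which $\hat\beta_C$ is undefined or*

$$|\hat\beta_C-\beta|\ge\frac{(NK)^{1/p}}{15\sqrt N\,\mu}\quad\text{with probability one.}$$

At $p=2$ the bound is $\sqrt K/(15\mu)$. If $K$ is proportional to $N$, no choice of $C$ is uniformly consistent. A better instrument must be nonlinear in $X$.

## 4 From JIVE1 to DJIVE

### 4.1 Reweighting the first stage

For positive numbers $\nu_i$, let $H_Z$ and $H_W$ be the hat matrices of weighted least squares on $Z$ and on $W$, with weights $1/\nu_i$. Choose $\nu$ to solve

$$\nu_i=1+\frac NK H_{Z,ii}+\frac NL H_{W,ii}. \tag{1}$$

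If $L=0$, set $H_W=0$ and omit the last term. A tilde denotes multiplication by $I-H_W$.

For $j\ne i$, define

$$G_{ij}=\begin{cases}H_{Z,ij}/(1-H_{Z,ii})&\text{if }H_{Z,ii}\le1/2,\\ P_{Z,ij}/(1-D_i)&\text{otherwise,}\end{cases}\qquad C_{ij}=(1-H_{W,ii})G_{ij}-H_{W,ij},$$

and let $G_{ii}=C_{ii}=0$. Except in Appendix A, $C$ now denotes this matrix. Put

$$s=\frac4m\sqrt{\frac KN},\qquad \rho=\max\Big\{1,\ \max_j\sum_i|C_{ij}|,\ \max_i\frac1{\nu_i}\sum_j|C_{ij}|\Big\}.$$

**Lemma 4.1.** *Equation (1) has a unique positive solution, and $N\le\sum_i\nu_i\le3N$. Under BA, $C\Pi=\tilde\Pi$, $\rho\lesssim\sqrt K$, and*

$$\sum_i\frac{C_{ij}^2}{\nu_i}\le s^2,\qquad \sum_j\frac{C_{ij}^2}{\nu_i^2}\le s^2,\qquad \sum_i\frac{H_{W,ij}^2}{\nu_i}\le\frac LN. \tag{2}$$

In a group design with sizes $n_g\ge2$, we have $\nu_i=1+N/(Kn_g)$ for $i$ in group $g$. Then $(CX)_i$ is the leave-one-out group mean, and $\rho=1$.

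### 4.2 Damping the fitted values

Set

$$v_{ij}=\frac{C_{ij}X_j}{s\nu_i},\qquad \hat x_i=\sum_jv_{ij},\qquad T_i=\Big(\hat x_i^2+\sum_jv_{ij}^2\Big)^{1/2}.$$

Thus $T_i$ is large if the fitted value is large or if it is computed from large observations.

Let $\alpha=(p-2)/2\in[0,1]$ and $\ell(T)=\int_1^Tu^{\alpha-1}du$. The inverse of $\ell$ is

$$\Gamma(x)=(1+\alpha x)^{1/\alpha}\quad(p>2),\qquad \Gamma(x)=e^x\quad(p=2).$$

For a tuning parameter $\tau\ge2$, put $\Lambda=\Gamma(\tau)/\Gamma(2)$ and

$$w(T)=\begin{cases}1,&T\le1,\\ 1-\ell(T)/\tau,&1\le T\le\Lambda,\\ w(\Lambda)\sqrt{\Lambda/T},&T\ge\Lambda.\end{cases}$$

**Definition 3.** The damped jackknife IV estimator is

$$\hat\beta_{DJIVE}=\frac{h'\tilde y}{h'\tilde X},\qquad h_i=\hat x_i\,w(T_i)^2 .$$

The instrument $h_i$ is bounded and does not depend on $(X_i,y_i)$. A zero denominator counts as an infinite error.

## 5 Optimality of DJIVE

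### 5.1 Error of DJIVE

Let $c_1=2520/m$. I have not tried to optimize constants. The next three lemmas hold under BA, for every model in $\mathcal P_p(\mu)$, with

$$\tau\ge c_1\Big(1+\frac{\sqrt K}\mu\Big),\qquad r=\frac{\sqrt{1+L}\;\Gamma(2\tau)}{\mu}. \tag{3}$$

**Lemma 5.1.** *The number $\Delta=E[h'\tilde\Pi]$ satisfies $\Delta\gtrsim\sqrt N\mu/\tau$.*

**Lemma 5.2.** $E|h'\tilde\epsilon|+E|h'\tilde\eta|\lesssim r\Delta$.

**Lemma 5.3.** *If $\rho r\le1$, then $E|h'\tilde\Pi-\Delta|\lesssim(\rho r)^{1/3}\Delta$.*

**Theorem 5.1.** *Under BA and (3), for every $x>0$,*

$$\sup_{\mathcal P_p(\mu)}P\big(|\hat\beta_{DJIVE}-\beta|>xr\big)\lesssim\frac1x+(\rho r)^{1/3}.$$

*Proof.* We may assume $\rho r\le1$, so that $r\le(\rho r)^{1/3}$. The estimation error is $h'\tilde\epsilon/(h'\tilde\Pi+h'\tilde\eta)$. By the lemmas and Markov's inequality, the denominator is below $\Delta/2$ with probability $\lesssim(\rho r)^{1/3}$. The numerator exceeds $xr\Delta/2$ in absolute value with probability $\lesssim1/x$. ∎

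At $p=2$, the strength need not be known.

**Corollary 1.** *Let $p=2$ and assume BA. Choose $\tau$ to maximize $e^{-2\tau}|h'\tilde X|$ over the integers $\tau\ge2$. The bound of Theorem 5.1 then holds for every $\mu$, with $r=\sqrt{1+L}\,e^{3\tau_0}/\mu$ and $\tau_0=\lceil c_1(1+\sqrt K/\mu)\rceil$.*

*In particular, the error is $O_P(1/\mu)$ if $L$ is fixed, $K=O(\mu^2)$ and $\rho=o(\mu)$.*

By Lemma 3.1, knowledge of $\Pi$ would not improve this rate. The condition on $\rho$ holds for every design satisfying BA when $K=o(\mu^2)$. For group designs without singletons it holds whenever $\mu\to\infty$. In those designs DJIVE is root-$N$ consistent when $\mu^2\asymp K\asymp N$, in contrast to Theorem 3.1.

### 5.2 A lower bound for all estimators

A *type* is a finitely supported product probability measure on $\mathbb R^n$ whose factors have a common mean $b/n$. It describes the regressor in one group of size $n$. Call $b$ its *total*, and call the type *null* if $b=0$.

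Let $\#(x)$ count the nonzero coordinates of $x$. For a finitely supported signed measure $M$, put

$$\|M\|=\sum_x2^{\#(x)}|M(x)| .$$

**Lemma 5.4.** *There is a universal $c_0\in(0,1/4)$ with the following property. Let $n,J\ge1$ be integers, and let $t>0$ satisfy $t\sum_{k=1}^J2^{k\alpha}\le c_0$. There are finite nonnegative combinations $U$ of types and $V$ of null types such that:*

*(a) $U+V$ has mass at most one, and $\int\sum_j|x_j|^p\,d(U+V)\le1/1600$;*

*(b) types with $|b|=t$ have weight at least $1/4$ in $U$;*

*(c) $\|U-V\|\lesssim t^24^{-J}$.*

None of the constants depends on $n$. At $p=2$, one can take $J$ of order $1/t$. A population of groups with a first stage of size $t$ is then exponentially close, in $1/t$, to a population with no first stage.

**Theorem 5.2.** *Take any group design and $1\le\mu\le\sqrt N$. Put $\mu_*=\mu(N/K)^{1/2-1/p}$. For a universal $c>0$,*

$$\mathcal R_p(\mu)\ge c\min\Big\{1,\ \frac{\Gamma(c\sqrt K/\mu_*)}{\mu_*}\Big\}.$$

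### 5.3 Many-instrument consistency

**Theorem 5.3.** *Consider group designs without singletons, with $1\le\mu\le\sqrt N$.*

*(i) Let $p=2$. There are universal constants $c,c'>0$ such that, for all group sizes,*

$$c\min\Big\{1,\frac{e^{c\sqrt K/\mu}}{\mu}\Big\}\le\min\{1,\mathcal R_2(\mu)\}\le c'\,\frac{e^{c'\sqrt K/\mu}}{\mu}.$$

*There are also universal constants $0<\underline c<\bar c$ with the following property as $K\to\infty$. DJIVE is uniformly consistent if $\mu^2\ge\bar cK/\log^2K$. No estimator is uniformly consistent if $\mu^2\le\underline cK/\log^2K$.*

*(ii) Let $2<p\le4$ and $N/K\le\bar n$. With constants depending only on $p$ and $\bar n$,*

$$\min\{1,\mathcal R_p(\mu)\}\asymp\min\Big\{1,\ \frac1\mu\Big(1+\frac K{\mu^2}\Big)^{1/(p-2)}\Big\}.$$

*A uniformly consistent estimator exists if and only if $\mu^2/K^{2/p}\to\infty$.*

*In both parts, DJIVE with $\tau=c_1(1+\sqrt K/\mu)$ attains the upper bound.*

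*Proof.* Here $m=1/2$, $L=0$ and $\rho=1$. Theorem 5.1 gives $\mathcal R_p(\mu)\lesssim r$ once $r$ is below a small constant. Hence $\min\{1,\mathcal R_p(\mu)\}\lesssim r$ always, and DJIVE is uniformly consistent if $r\to0$.

Theorem 5.2 gives the lower bounds, since $\mu_*=\mu$ in (i) and $\mu_*\asymp\mu$ in (ii). For fixed $p>2$ and $c>0$, we have $\Gamma(cx)\asymp(1+x^2)^{1/(p-2)}$, which yields (ii).

For the last claims of (i), the bounds decrease in $\mu$. At $\mu=a\sqrt K/\log K$,

$$\mu^{-1}e^{c\sqrt K/\mu}=a^{-1}K^{c/a-1/2}\log K .$$

This tends to zero if $a>2c$ and to infinity if $a<2c$. ∎

## 6 Conclusion

For group instruments of bounded mean size, the $\sqrt K$ boundary survives when second moments are square-summable on average, and it moves to $K^{2/p}$ for $2<p<4$. If only average second moments are bounded, the boundary is $K/\log^2K$ for all group sizes of at least two. A gradually damped leave-one-out instrument attains each of these boundaries.

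The results leave open the exact constant in the exponent, the optimal dependence on a growing number of controls, and the minimax error for dense instruments with $\mu^2\lesssim K$. In the last case $\rho$ can be of order $\sqrt K$, and Theorem 5.1 is then uninformative.

## Appendix A: Proofs for Section 3

I use the following form of Le Cam's argument. Suppose two mixtures of models have $\beta=\delta$ and $\beta=-\delta$ respectively. Suppose their total variation distance is at most $0.1$, and each puts weight at least $0.98$ on a given class. **Then the minimax error over that class is at least $\delta$.**

Indeed, the events $|\hat\beta-\delta|<\delta$ and $|\hat\beta+\delta|<\delta$ are disjoint. One mixture therefore has error probability at least $0.45$, and some member of the class has error probability at least $0.43$.

### A.1 Proof of Lemma 3.1

Let $\Pi^*=\Pi-Wd^*$ attain the minimum in Definition 1. Take $\eta=0$, normal errors $\epsilon_i$ with variances $N|\Pi_i^*|/\sum_j|\Pi_j^*|$, and $(\beta,\gamma)=\pm\delta(1,-d^*)$. The means of $y$ are $\pm\delta\Pi^*$, at Mahalanobis distance $2\delta\mu(\Pi)$. For $\delta=0.1/\mu(\Pi)$, the total variation distance is at most $0.2/\sqrt{2\pi}<0.1$. ∎

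### A.2 Proof of Theorem 3.1

Let $n=N/K$, and let $1_g$ be the dummy of group $g$. Let $\kappa=\max_{i,g}|(C1_g)_i|$ be attained at $(i_0,g_0)$. Put $a=\mu/\sqrt N$ and

$$\Pi=a\sum_g\varsigma_gd_g1_g,$$

where $d_{g_0}=K^{1/p}$, the other $d_g$ equal one, and the $\varsigma_g$ are independent uniform signs. For all signs, $\mu(\Pi)\ge\mu$ and $N^{-1}\sum_i|\Pi_i|^p\le2a^p\le1$.

We have $|1_g'C1_{g'}|\le n\kappa$ and $\sum_gd_g^2\le2K$. The diagonal part of $\Pi'C\Pi$, viewed as a quadratic form in the signs, is at most $2a^2N\kappa$ in absolute value. The remaining part has mean zero and standard deviation at most $2\sqrt2a^2N\kappa$. Hence $|\Pi'C\Pi|\le15a^2N\kappa$ with probability at least $2/3$.

Flipping $\varsigma_{g_0}$ shows that $|(C\Pi)_{i_0}|\ge aK^{1/p}\kappa$ with probability at least $1/2$. Fix signs for which both events occur.

Let $\eta=0$, let $\epsilon_{i_0}=\pm N^{1/p}$ with equal probabilities, and let all other errors vanish. If $\hat\beta_C$ is defined, its absolute error is

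$$\frac{N^{1/p}|(C\Pi)_{i_0}|}{|\Pi'C\Pi|}\ge\frac{(NK)^{1/p}}{15aN}.\qquad∎$$

## Appendix B: Proof of Lemma 4.1

Write $\Omega=\operatorname{diag}(1/\nu_i)$ and

$$f_i(\nu)=\frac NKZ_i(Z'\Omega Z)^{-1}Z_i'+\frac NLW_i(W'\Omega W)^{-1}W_i'.$$

Equation (1) is equivalent to $\nu_i=\frac12+\sqrt{\frac14+f_i(\nu)}$. If $\nu\le\kappa\nu'$ coordinatewise with $\kappa\ge1$, then $f_i(\nu)\le\kappa f_i(\nu')$. The right side is therefore a contraction with factor $1/2$ in the complete metric $\max_i|\log(\nu_i/\nu_i')|$. This gives existence, uniqueness and a convergent iteration. Taking traces in (1) bounds $\sum_i\nu_i$.

Since $H_ZZ=P_ZZ=Z$, we have $GZ=Z$. It follows that $C\Pi=\tilde\Pi$.

The matrix $\Omega^{1/2}H_Z\Omega^{-1/2}$ is an orthogonal projection. Together with (1), this gives

$$\sum_i\frac{H_{Z,ij}^2}{\nu_i}=\frac{H_{Z,jj}}{\nu_j}\le\frac KN,\qquad \sum_jH_{Z,ij}^2\le\sum_j\nu_jH_{Z,ij}^2=\nu_iH_{Z,ii}\le\frac KN\nu_i^2 .$$

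The same bounds hold for $H_W$ with $L$ in place of $K$.

Rows with $H_{Z,ii}\le1/2$ have $|G_{ij}|\le2|H_{Z,ij}|$. The other rows have $|G_{ij}|\le|P_{Z,ij}|/m$ and $\nu_i^2\ge\nu_i\ge N/(2K)$. The first two sums in (2), with $G$ in place of $C$, are thus at most $6K/(Nm^2)$. Now (2) follows from $C_{ij}^2\le2G_{ij}^2+2H_{W,ij}^2$.

Finally, Cauchy–Schwarz and (2) give $\rho\le s\sqrt{3N}\lesssim\sqrt K$. ∎

## Appendix C: Proofs for Section 5.1

### C.1 Properties of the damping function

Direct calculation gives $w(\Lambda)=2\Lambda^\alpha/\tau$. Hence, almost everywhere,

$$0\le-Tw'(T)\le\min\{T^\alpha/\tau,\ w(T)/2\}. \tag{4}$$

Consequently $\phi(T)=Tw(T)^2$ is nondecreasing and at most $\min(T,\Lambda)$. For $T\ge\Lambda$ it equals

$$\Phi=4\Lambda^{p-1}/\tau^2 .$$

For a vector $u$ with Euclidean norm $|u|$, let $F(u)=u\,w(|u|)^2$. Monotonicity of $w$ and $\phi$ gives $T'|w(T)^2-w(T')^2|\le w(T)^2|T-T'|$, whether $T'\le T$ or $T'\ge T$. Therefore

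$$|F(u)-F(u')|\le2w(|u|)^2|u-u'|. \tag{5}$$

The instrument $h_i$ is the first coordinate of $F(\hat x_i,v_{i1},\dots,v_{iN})$. Let $h_i^{(j)}$ be its value when $X_j$ is replaced by zero. By (5),

$$|h_i-h_i^{(j)}|\le2\sqrt2\,w(T_i)^2|v_{ij}|,\qquad h_i^2+\sum_j(h_i-h_i^{(j)})^2\le8\phi(T_i)^2. \tag{6}$$

### C.2 Proof of Lemma 5.1

Define

$$a_i=E\hat x_i=\frac{\tilde\Pi_i}{s\nu_i},\qquad S_i^2=\sum_jEv_{ij}^2,\qquad \bar a_i=\max(|a_i|,S_i).$$

Independence gives $\operatorname{Var}\hat x_i\le S_i^2$ and $ET_i^2\le a_i^2+2S_i^2$. The main step is the inequality

$$a_iEh_i\ge\tfrac1{10}a_i^2w(\bar a_i)^2-700S_i^p/\tau^2. \tag{7}$$

Drop the subscript. The case $a=0$ is trivial, and by symmetry we may assume $a>0$.

**Case $a\le4S$.** Write

$$Eh=aw(S)^2+E\big[\hat x\{w(T)^2-w(S)^2\}\big].$$

On $T\ge S$, (4) and $\alpha\le1$ give $w(S)-w(T)\le S^{\alpha-1}T/\tau$. The absolute integrand is thus at most $2w(S)S^{\alpha-1}T^2/\tau$. Since $ET^2\le18S^2$, this event contributes at most $36w(S)S^{1+\alpha}/\tau$.

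On $T<S$, (4) gives $w(T)-w(S)\le S^\alpha\log(S/T)/\tau$. Use $|\hat x|\le T$, $2T\log(S/T)\le S$ and $T\log^2(S/T)\le S$. The absolute integrand is at most $w(S)S^{1+\alpha}/\tau+S^{1+2\alpha}/\tau^2$.

Since $2+2\alpha=p$,

$$aEh\ge a^2w(S)^2-\frac{37aw(S)S^{p/2}}\tau-\frac{4S^p}{\tau^2}\ge\frac12a^2w(S)^2-\frac{700S^p}{\tau^2}.$$

This implies (7), because $w(S)\ge w(\bar a)$.

**Case $a>4S$.** With probability at least $11/16$, both $|\hat x-a|\le a/2$ and $\sum_jv_j^2\le a^2$. On this event $T\le2a$, so

$$h\ge\tfrac a2w(2a)^2\ge\tfrac a4w(a)^2 .$$

When $\hat x<0$, we have $|\hat x-a|\ge\max(a,|\hat x|)$, and hence

$$|h|\le\phi(|\hat x-a|)\le w(a)^2(\hat x-a)^2/a .$$

The last expression has mean at most $aw(a)^2/16$. Thus $Eh\ge\frac7{64}aw(a)^2$, which proves (7).

**Averaging.** Put $\bar N=\sum_i\nu_i$ and $\langle f\rangle=\bar N^{-1}\sum_i\nu_if_i$. Jensen's inequality and the first two bounds in (2) give

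$$\sum_i\nu_iS_i^p\le\sum_j(EX_j^2)^{p/2}\sum_i\frac{C_{ij}^2}{s^2\nu_i}\le N .$$

So $\langle S^p\rangle\le1$. Define $t=\langle|a|\rangle$ and $A=\langle a^2w(\bar a)^2\rangle$. Then

$$s\bar Nt=\sum_i|\tilde\Pi_i|\ge\sqrt N\mu,\qquad t\ge\frac{m\mu}{12\sqrt K}. \tag{8}$$

Since $w(T)^{-2}\le\max(1,T)$, Cauchy–Schwarz gives $t^2\le A\langle1+|a|+S\rangle\le A(2+t)$. Thus

$$A\ge t\min(1,t)/3 .$$

By (3) and (8), $\tau\min(1,t)\ge210$, so $\tau^2A\ge14000$. Averaging (7) now yields

$$\Delta=s\bar N\langle aEh\rangle\ge s\bar NA/20\gtrsim\sqrt N\mu/\tau.\qquad∎ \tag{9}$$

### C.3 Proof of Lemma 5.2

Let $q=2p/(p-2)\in[4,\infty]$, so that $2/p+2/q=1$ and $q\ge p$. Put $z_i=\min(\bar a_i,\Lambda)$ and $B=\langle z^q\rangle^{1/q}$, with $B=\max_iz_i$ if $p=2$.

**Bounding the noise.** Let $\xi$ be $\epsilon$ or $\eta$. For $i\ne j$, independence and zero means give

$$E[\xi_i\xi_jh_ih_j]=E\big[\xi_i\xi_j(h_i-h_i^{(j)})(h_j-h_j^{(i)})\big].$$

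Also, $\xi_i$ is independent of $h_i$ and $h_i^{(j)}$. Applying $uv\le(u^2+v^2)/2$ and then (6),

$$E(h'\xi)^2\le8\sum_iE\xi_i^2\;E\phi(T_i)^2 .$$

We have $\phi(T)\le\phi(\bar a)\max(1,T/\bar a)$ and $ET^2\le3\bar a^2$. Hence $E\phi(T_i)^2\le4z_i^2$, which is also true if $\bar a_i=0$. Hölder's inequality, Assumption 1 and $\nu_i\ge1$ give $E(h'\xi)^2\lesssim NB^2$.

For the controls,

$$|h'H_W\xi|\le\Big(\sum_i\nu_ih_i^2\Big)^{1/2}\Big(\sum_i\frac{(H_W\xi)_i^2}{\nu_i}\Big)^{1/2}.$$

The first sum has mean $\lesssim NB^2$. By (2), the second has mean at most $L$. Thus, for every $\tau\ge2$,

$$E|h'\tilde\xi|\lesssim\sqrt{N(1+L)}\,B. \tag{10}$$

**Comparing $B$ with $A$.** I claim that $B/A\lesssim\Gamma(2\tau)/t$. If $t\ge1$, this follows from $B\le\Lambda$ and $A\ge t/3$.

Suppose $t<1$, and first let $p>2$. If $\bar a=S$, then $z^q\le\Lambda^{q-p}S^p$. If $\bar a=|a|$, then $zw(\Lambda)\le|a|w(\bar a)$, so $z^q\le\Lambda^{q-p}\tau^2a^2w(\bar a)^2$. Averaging, and using $\tau^2A\ge1$ and $p/q=\alpha$,

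$$B\le\Lambda^{1-\alpha}(2\tau^2A)^{1/q}.$$

This also holds at $p=2$, where it reads $B\le\Lambda$. Since $A\ge t^2/3$ and $\tau t\ge1$,

$$\frac BA\lesssim\frac{\Lambda^{1-\alpha}(\tau t)^{2/q}}{t^2}\le\frac{\tau\Gamma(\tau)^{1-\alpha}}t=\frac{\tau\Gamma'(\tau)}t\le\frac{\Gamma(2\tau)}t .$$

The last step uses convexity of $\Gamma$. This proves the claim. Together with (8) and (9), it gives

$$\sqrt NB\lesssim\Delta\,\Gamma(2\tau)/\mu. \tag{11}$$

The lemma follows from (10) and (11). ∎

### C.4 Proof of Lemma 5.3

Fix $M\ge1$. Split $h'\tilde\Pi=f_1+f_2$, where $f_1$ collects the terms with $|a_i|\le M\Lambda$.

**The first part.** For these terms, $|a_i|\le Mz_i$. Let $f_1^{(j)}$ be $f_1$ with $X_j$ replaced by zero. By (6),

$$|f_1-f_1^{(j)}|\le2\sqrt2M|X_j|d_j,\qquad d_j=\sum_i|C_{ij}|z_i .$$

For $p>2$, Jensen's inequality and the definition of $\rho$ give

$$\sum_jd_j^q\le\rho^{q-1}\sum_{i,j}|C_{ij}|z_i^q\le\rho^q\bar NB^q .$$

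For $p=2$, simply $d_j\le\rho B$.

The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_jE(f-f^{(j)})^2$ for a function $f$ of independent variables, whenever $f^{(j)}$ does not depend on the $j$-th variable (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). With Hölder's inequality, it gives $\operatorname{Var}f_1\lesssim M^2\rho^2NB^2$. By (11),

$$E|f_1-Ef_1|\lesssim M\rho r\Delta .$$

**The second part.** Let $|a_i|>M\Lambda$. Apply (5) with $u=(a_i,0,\dots,0)$ to obtain

$$|a_i|\,E\big|h_i-\operatorname{sign}(a_i)\Phi\big|\le2\sqrt2\,\Phi S_i .$$

If $S_i\ge\sqrt M\Lambda$, the formula for $\Phi$ gives $\Phi S_i\le4M^{-1/2}S_i^p/\tau^2$. Otherwise $S_i\le|a_i|/\sqrt M$, and

$$\Phi S_i\le M^{-1/2}\Phi|a_i|=M^{-1/2}a_i^2w(\bar a_i)^2 .$$

Summing and using (9),

$$E|f_2-Ef_2|\lesssim s\bar NM^{-1/2}(\tau^{-2}+A)\lesssim M^{-1/2}\Delta .$$

Take $M=(\rho r)^{-2/3}$. ∎

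### C.5 Proof of Corollary 1

Write $h_\tau$ for the instrument. A maximizer $\hat\tau$ exists because $|h_{\tau,i}|\le|\hat x_i|$ for all $\tau$. By its definition,

$$|\hat\beta-\beta|\le\frac{\sum_{\tau\ge2}e^{-2\tau}|h_\tau'\tilde\epsilon|}{e^{-2\tau_0}|h_{\tau_0}'\tilde X|}.$$

By (10) and $B\le e^\tau$, the numerator has mean $\lesssim\sqrt{N(1+L)}$. By Lemmas 5.1–5.3, $|h_{\tau_0}'\tilde X|\gtrsim\sqrt N\mu/\tau_0$ outside an event of probability $\lesssim(\rho r)^{1/3}$. Markov's inequality and $\tau_0\le e^{\tau_0}$ complete the proof. ∎

## Appendix D: Proofs for Section 5.2

### D.1 Proof of Lemma 5.4

**Step 1: notation.** Write $[x]$ for the point mass at $x$, and define

$$\sigma_k=\tfrac12\big([2^k]+[-2^k]\big),\qquad \theta_k=2^{-k-1}\big([2^k]-[-2^k]\big),\qquad e_k=\theta_k-\theta_{k+1}.$$

The signed measure $\theta_k$ has mass zero and first moment one.

For a signed measure $M$ on $\mathbb R^d$, let $|M|_k$ be the infimum of $\sum_l|c_l|\,\|Q^l\|$ over finite representations $M=\sum_lc_lQ^l$. Here each $Q^l$ must be a product of finitely supported, mean-zero probability measures on $[-2^k,2^k]$. This quantity is subadditive, submultiplicative under tensor products, nonincreasing in $k$, and at least $\|M\|$.

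The probability measures $R^\pm=\frac23[\pm2^k]+\frac13[\mp2^{k+1}]$ have mean zero, and $e_k=\frac342^{-k}(R^+-R^-)$. Hence

$$|e_k|_{k+1}\le3\cdot2^{-k}. \tag{12}$$

A *level-$k$ type* has factors

$$P_j=Q_j+\frac bn\theta_k,$$

where $Q=\bigotimes_jQ_j$ is a null type on $[-2^k,2^k]^n$, $|b|\le2^k$, and $Q_j\ge|b|2^{-k}\sigma_k/n$. The last condition makes $P_j$ a probability measure. Its mean is $b/n$, and $\|P\|=\|Q\|$.

For a type of level $l\le k$, define its centered version

$$P^{[k]}=\bigotimes_jP_j^{[k]},\qquad P_j^{[k]}=P_j-\frac bn\theta_k=Q_j+\frac bn\sum_{i=l}^{k-1}e_i .$$

Each factor has mass one. By (12), $|P_j^{[k]}|_k\le\|Q_j\|(1+6/n)$.

Expanding over subsets $S$ of the coordinates,

$$P^{[k+1]}=\sum_S\Big(\frac bn\Big)^{|S|}e_k^{\otimes S}\otimes\bigotimes_{j\notin S}P_j^{[k]}. \tag{13}$$

For $d\in\{1,2\}$, the terms with $|S|\ge d$ have combined $|\cdot|_{k+1}$ at most

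$$e^6\|P\|\sum_{i\ge d}\frac{(3|b|2^{-k})^i}{i!}\lesssim\|P\|\,(|b|2^{-k})^d. \tag{14}$$

Here we used $\binom ni n^{-i}\le1/i!$, $\|Q_j\|\ge1$ and $|b|\le2^k$.

**Step 2: building the types.** Put

$$\Sigma=\sum_{k=1}^J2^{k\alpha},\qquad \kappa_k=\frac{2^{k\alpha}}{2\Sigma},$$

so that $\sum_{k=1}^J\kappa_k=1/2$. I construct increasing finite families $\mathcal A_k$ of positively weighted types of levels at most $k$. The symbol $\sum_{\mathcal A_k}$ denotes a sum with these weights. The families will satisfy

$$\sum_{\mathcal A_k}b\,P^{[k]}=0. \tag{15}$$

Their size is tracked by $E_k=\sum_{\mathcal A_k}b^2\|P\|$.

The family $\mathcal A_0$ has two types, each of weight $1/8$. They have $b=\pm t$ and $Q_j=(1-t/n)[0]+(t/n)\sigma_0$. Then (15) holds and $E_0\lesssim t^2$.

Given $\mathcal A_k$, let $M=\sum_{\mathcal A_k}bP^{[k+1]}$. By (15), the terms with $S=\emptyset$ in (13) cancel. By (14), there is a representation by null types on $[-2^{k+1},2^{k+1}]^n$ such that

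$$M=\sum_lc_lQ^l,\qquad \sum_l|c_l|\,\|Q^l\|\lesssim2^{-k}E_k. \tag{16}$$

We may assume that every factor in (16) dominates $\sigma_{k+1}/(2n)$. To arrange this, substitute

$$Q_j=\Big(1+\frac1n\Big)\frac{nQ_j+\sigma_{k+1}}{n+1}-\frac1n\sigma_{k+1}$$

in each coordinate and expand. This multiplies the sum in (16) by at most $(1+4/n)^n\le e^4$.

For each $l$, add the level-$(k+1)$ type built on $Q^l$ with

$$b=-\operatorname{sign}(c_l)\,\kappa_{k+1}2^{k+1},\qquad\text{weight }\frac{|c_l|}{\kappa_{k+1}2^{k+1}}.$$

It is a valid type because $\kappa_{k+1}\le1/2$. The new types contribute $-M$ to the left side of (15), so (15) holds at $k+1$.

By (16), $E_{k+1}-E_k\lesssim\kappa_{k+1}E_k$. As the $\kappa_k$ sum to $1/2$, it follows that $E_k\lesssim t^2$ for all $k\le J$. Using (16) again,

$$\sum_{\mathcal A_k\setminus\mathcal A_{k-1}}\|P\|\lesssim\frac{t^2}{\kappa_k4^k}\qquad(1\le k\le J). \tag{17}$$

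**Step 3: the null part.** Let $Y_k=\sum_{\mathcal A_k}P^{[k]}$. Thus $Y_0$ is a null type with weight $1/4$.

Integrating (15) over coordinate $i$ gives

$$\sum_{\mathcal A_k}b\bigotimes_{j\ne i}P_j^{[k]}=0\qquad\text{for every }i. \tag{18}$$

When (13) is summed over $\mathcal A_k$, the terms with $|S|=1$ therefore cancel. Apply (14) with $d=2$ to the old types and (17) to the new ones. This gives

$$|Y_k-Y_{k-1}|_k\lesssim\frac{t^2}{\kappa_k4^k}\qquad(1\le k\le J). \tag{19}$$

Choose representations that satisfy (19), and separate their positive and negative coefficients. We obtain $Y_J=Y_0+Y^+-Y^-$, where $Y^\pm$ are nonnegative combinations of null types. Define

$$U=\sum_{\mathcal A_J}P+Y^-,\qquad V=Y_0+Y^+ .$$

**Step 4: verification.** Property (b) holds because $U$ contains $\mathcal A_0$.

For (a), the parts $\mathcal A_0$ and $Y_0$ together have mass $1/2$ and contribute $t/2$ to the moment integral. A type $P$ on $[-2^k,2^k]^n$ has both mass and moment integral at most $2^{kp}\|P\|$. By (17) and (19), all other parts contribute to each quantity

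$$\lesssim\sum_{k=1}^J\frac{t^22^{2k\alpha}}{\kappa_k}=2t^2\Sigma^2\le2c_0^2 .$$

Since $t\le c_0$, property (a) holds for a sufficiently small universal $c_0$.

For (c), note that $U-V=\sum_{\mathcal A_J}(P-P^{[J]})$. Expand $P=\bigotimes_j(P_j^{[J]}+\frac bn\theta_J)$ as in (13). The terms with $|S|=1$ cancel by (18). Since $\|\theta_J\|=2\cdot2^{-J}$, the calculation in (14) gives

$$\|U-V\|\lesssim4^{-J}E_J\lesssim t^24^{-J}.\qquad∎$$

### D.2 Proof of Theorem 5.2

Put $t=8\mu_*/\sqrt K$.

**Strong instruments.** Take $\Pi_i=\mu/\sqrt N$, $\eta=0$ and standard normal $\epsilon_i$. The argument of Lemma 3.1 gives $\mathcal R_p(\mu)\ge0.1/\mu\ge0.1/\mu_*$. If $t>c_0/2$, then $\sqrt K/\mu_*$ is bounded, and this proves the theorem.

Assume from now on that $t\le c_0/2$. Since $\mu_*\ge1$, we have $K\ge(16/c_0)^2>1200$.

**Choice of $J$.** Let $J\ge1$ be the largest integer allowed in Lemma 5.4. Because $2^{k\alpha}\le3\{\ell(2^k)-\ell(2^{k-1})\}$, maximality gives

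$$2^{J+1}\ge\Gamma\big(c_0/(3t)\big). \tag{20}$$

**The two mixtures.** Fix $\delta\in(0,1]$ and $\beta\in\{\delta,-\delta\}$. For each group, take $U$ and $V$ from Lemma 5.4 with $n$ equal to its size. Independently across groups, draw one of the weighted types in $U$ or $V$. Give the remaining probability to the type concentrated at zero.

Given the type, draw $x$ from it and set

$$X_j=(N/K)^{1/p}x_j,\qquad y_j=X_j\zeta_j .$$

The $\zeta_j$ are independent signs, independent of $x$. Their mean is $\beta$ if the type came from $U$, and $-\beta$ otherwise.

Conditional on the types, the observations are independent and $EX_j$ is constant within groups. The error $\epsilon_j=X_j(\zeta_j-\beta)$ has mean zero: either $E\zeta_j=\beta$, or the type is null and $EX_j=0$. Also $|\epsilon_j|\le2|X_j|$.

By (a) and Markov's inequality, the drawn types satisfy $\sum_iE|X_i|^p\le N/16$ with probability at least $0.99$. Assumption 1 then holds.

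By (b) and Chebyshev's inequality, at least $K/8$ groups have $|b|=t$ with probability at least $1-12/K\ge0.99$. In that case

$$\mu(\Pi)\ge N^{-1/2}(N/K)^{1/p}\,tK/8=\mu .$$

Each mixture therefore puts weight at least $0.98$ on $\mathcal P_p(\mu)$.

**Their distance.** For discrete laws let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that

$$H^2(P,Q)\le\sum\frac{(P-Q)^2}{P+Q}\le2H^2(P,Q).$$

Moreover, $H^2$ is subadditive over products, and total variation is at most $H$.

Let $k_\pm(\cdot\mid x)$ be the law of a group's outcomes given $x$ when the signs have mean $\pm\delta$. Only $\#(x)$ signs are observed, so $H^2(k_+,k_-)\le2\delta^2\#(x)$.

The two laws $P_\pm$ of one group's data agree at $x=0$. Elsewhere they are

$$P_\pm=Uk_\pm+Vk_\mp .$$

Their difference is $(U-V)(k_+-k_-)$ and their sum is $(U+V)(k_++k_-)$. Using $|U-V|\le U+V$ and (c),

$$H^2(P_+,P_-)\le\sum_x|U(x)-V(x)|\cdot4\delta^2\#(x)\lesssim\delta^2t^24^{-J}.$$

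For the whole sample, the total variation distance is $\lesssim\delta t\sqrt K\,2^{-J}=8\delta\mu_*2^{-J}$. It is at most $0.1$ for $\delta=\min\{1,c'2^J/\mu_*\}$ with a small universal $c'$. Le Cam's argument from Appendix A gives $\mathcal R_p(\mu)\ge\delta$, and (20) completes the proof. ∎

## References

Angrist, J. D., Imbens, G. W., and Krueger, A. B. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics* 14, 57–67.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proceedings of SODA*.

Chao, J. C., and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

Chao, J. C., Swanson, N. R., Hausman, J. A., Newey, W. K., and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. *Econometric Theory* 28, 42–86.

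Cohen, M. B., and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proceedings of STOC*.

Conti, S., Faraco, D., and Maggi, F. (2005). A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. *Archive for Rational Mechanics and Analysis* 175, 287–300.

Hausman, J. A., Newey, W. K., Woutersen, T., Chao, J. C., and Swanson, N. R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. *Quantitative Economics* 3, 211–255.

Klooster, J., and Zhelonkin, M. (2024). Resistant inference in instrumental variable models. arXiv:2403.16844.

Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Krasker, W. S., and Welsch, R. E. (1985). Resistant estimation for simultaneous-equations models using weighted instrumental variables. *Econometrica* 53, 1475–1488.

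Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* 63, 207–212.

Mikusheva, A., and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Mikusheva, A., and Sun, L. (2024). Weak identification with many instruments. *The Econometrics Journal* 27. arXiv:2308.09535.

Rohatgi, D., and Syrgkanis, V. (2022). Robust generalized method of moments: a finite sample viewpoint. arXiv:2110.03070.

Sølvsten, M. (2020). Robust estimation with many instruments. *Journal of Econometrics* 214, 495–512.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Annals of Mathematical Statistics* 11, 284–300.

Wang, L. B. (2023). Estimating overidentified linear models with heteroskedasticity and outliers. arXiv:2305.17615.
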